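# Dual subgradient method with optimal rate on every stationary time window

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study price adjustment for concave maximization under linear constraints when the problem data may change at unknown times. A central manager observes only the excess demand of exact best responses, knows a bound $G$ on its norm, and keeps the norm of prices below $R$. For every $\theta>0$ we construct a method with the following property. Whenever the data have been constant during the last $N$ iterations, the current price and a weighted average of the last $N$ responses have penalized primal-dual gap at most $(1+\theta)GR/\sqrt N+C(\theta)GR/N^{3/4}$. This bound depends neither on the dimension, nor on the elapsed time, nor on the earlier history. In high dimension, no deterministic method has a leading constant below one. For a fixed problem with a Slater point, $G$ and $R$ need not be known. The constant $C(\theta)$ is polynomial in $1/\theta$, but very large.

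**Keywords:** convex programming, dual subgradient methods, whole-sequence convergence, changing environments, resource allocation

## 1 Introduction

A dual subgradient method coordinates agents who share linear constraints $Ax\le b$. A manager posts a price $p$, the agents maximize their objective $f$ net of payments, and the resulting excess demand gives a subgradient of the dual function $\Psi$. If such a process runs in a real system, every posted price is implemented and should therefore be good. Nesterov and Shikhman [10, Theorem 1] achieved this by their dual subgradient method with averaging (DSMA). Its whole primal-dual sequence converges at the rate $O(1/\sqrt t)$, where $t$ is the time since the start.

Our aim is to obtain this rate from every starting time at once, and with a nearly sharp constant. Let excess demands be bounded by $G$ and prices by $R$. Suppose that the responses at the last $N$ iterations up to time $t$ come from one problem. Then our method ensures

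$$\Psi(p[t])-f(x)+R\,\|(Ax-b)_+\|\le(1+\theta)\frac{GR}{\sqrt N}+C(\theta)\frac{GR}{N^{3/4}},$$

where $x$ is a weighted average of these $N$ responses and $\theta>0$ is chosen in advance. The prices are computed without knowing $N$, and the earlier observations may be arbitrary within the bound $G$. For $N=t$ we recover the whole-sequence rate of [10]. The estimate given there, with the best multiple of $1/\sqrt{t+1}$ as parameter, yields the constant $\sqrt2$ for the dual error. Here it becomes $1+\theta$, while the lower bound is $1$.

For $N<t$, DSMA has no such guarantee. After a change of data at time $s$, its price may stay wrong for another $s$ iterations, see Section 3.2. A restart would help, but the manager is not told when the change occurs, and an unnecessary restart ruins the current price. The closest results on all time windows belong to adaptive online learning [2, 3, 5, 6]. They allow the data to change at every step, and bound the mean error over a window by $O(\sqrt{\ln t/N})$ [6]. This bound deteriorates as the system ages, and it does not control individual prices. For a fixed problem, the exact minimax error is attained if the horizon is known [4, 17]. No fixed-step method attains it at all iterations [20]. The horizon-free constant $1.0285$ is obtained in [18], but for a weighted average rather than for the posted prices. The adaptive primal-dual methods of [13] also concern averages, and lose logarithmic factors in the nonsmooth case. We are not aware of an earlier method whose last price has the rate $O(1/\sqrt N)$ uniformly over all stationary windows.

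Several of our tools are known. Prices move toward a forecast as in [1, 9], with null steps as in [16]. Forecasts are updated by Polyak steps [12], which yield accuracy certificates in the sense of [7]. They are kept for many tolerances, cf. [14], and restarted on geometric time scales [3, 5]. We combine them by online gradient descent [19] along a chain of time scales, cf. [2]. The multiplicative rule for the step size resembles coin betting [11]. Two further arguments remove the dependence on $t$. First, a single sequence of prices serves all forecasts almost as well as if each had its own queries (Lemma 1). Second, a burst of descent at a tiny step size can occur only soon after a change, so the step size may then be raised at once (Lemma 4).

The result has limitations. The method uses scalar products, so it needs a central manager, whereas DSMA also admits producer-wise price updates. The responses within the window must be exact, and the data there must be constant. The average $x$, unlike the price, depends on the window. Finally, $C(\theta)$ is far too large for practical use. Our result identifies the attainable rate and is not meant as a numerical recipe.

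Section 2 presents the method, its convergence and the lower bound. Section 3 treats resource markets exposed to shocks. The longer proofs are collected in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $v^{(i)}$ is a component of a vector $v$, and $v_+$ is its positive part. By $\Pi_S$ we denote the projection onto a closed convex set $S$. Time intervals $J=[s,t]$ consist of positive integers, and $|J|$ is the number of their elements.

## 2 Dual subgradient method with pooled forecasts

Let $X\subset\mathbb R^n$ be nonempty, convex and compact, $f$ be concave on $\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The primal and dual problems are

$$f^*=\max_{x\in X}\{f(x)\mid Ax\le b\},\tag{1}$$

$$\Psi^*=\min_{p\in\mathbb R^m_+}\Psi(p),\qquad \Psi(p)=\max_{x\in X}\,[f(x)-\langle p,Ax-b\rangle].\tag{2}$$

Any maximizer in the definition of $\Psi(p)$ is called a response to $p$. The following condition is needed only where we mention it.

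**Assumption 1 (Slater condition)** *Some $\bar x\in X$ satisfies $A\bar x<b$.*

Under Assumption 1, problem (2) is solvable and $f^*=\Psi^*$ [15]. We denote by $p^*$ its solution of least norm. By (2),

$$f(x)\le\Psi^*+\|p^*\|\,\|(Ax-b)_+\|\quad\text{for all }x\in X.\tag{3}$$

At time $t=1,2,\dots$ the manager posts a price $p[t]$ from $Q=\{p\in\mathbb R^m_+\mid\|p\|\le R\}$, where $R>0$, and observes a vector $e[t]\in\mathbb R^m$.

**Assumption 2 (Bounded excess demand)** *A number $G>0$ with $\|e[t]\|\le G$ for all $t$ is known.*

**Definition 1 (Stationary window)** *An interval $[s,t]$ is a stationary window for the data $(f,X,A,b)$ if $e[k]=A\xi[k]-b$ for all $k\in[s,t]$, where $\xi[k]$ is a response to $p[k]$. We put $G[s,t]=\max_{s\le k\le t}\|e[k]\|$.*

Dividing $f$, $A$, $b$ and all observations by $2GR$ does not change the responses. In the method and in the lemmata we therefore assume that $2GR=1$, so that

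$$G\|u-v\|\le1\quad\text{for all }u,v\in Q.\tag{4}$$

The accuracy of the leading constant is governed by a power of two $q\ge16$. We set

$$q_g=q^{2^g},\qquad N_g=q_g^{48},\qquad g=0,1,\dots$$

Note that $N_0\ge2^{192}$. A *period* is a power of two $P>N_0$.

A *forecast* $j$ is specified by a period $P$, a phase $r\in\{0,\dots,2q-1\}$, and a tolerance $\varepsilon_j\in[1/P,1]$ which is an integer power of $1+1/q$. It holds a point $z_j\in Q$, which is reset to zero at the times $t\equiv rP/(2q)\pmod P$. The *group* $F_g$ consists of all forecasts with $N_g<P\le N_{g+1}$. It involves $48\log_2q_g$ periods. Since $(1+1/q)^q\ge2$, each period has at most $97q\log_2q_g$ tolerances. Hence,

$$|F_g|+1\le10^4q^2\log_2^2q_g\le q_g^7.\tag{5}$$

Each group keeps a vector $\beta_g$ in the standard simplex $\Delta_g$ indexed by $F_g\cup\{*\}$. The symbol $*$ represents all later groups. Group $0$ starts at time $1$, and group $g\ge1$ starts at time $N_{g-1}$, with zero points $z_j$ and uniform $\beta_g$. Thus, $O(q^2\log^2(qt))$ forecasts are running at time $t$. In the last running group $\bar g$, the symbol $*$ represents a dummy forecast $j=0$ with $z_0=0$ and $\varepsilon_0=1$.

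Let $\alpha_g$ be obtained from $\beta_g$ by setting the components below $q_g^{-8}$ to zero and rescaling the rest to sum to one. By (5), the removed mass is at most $1/q_g$. The shares of the running forecasts are

$$\pi_j=\alpha_g^{(j)}\prod_{i<g}\alpha_i^{(*)}\quad(j\in F_g),\qquad\pi_0=\prod_{i\le\bar g}\alpha_i^{(*)}.$$

They sum to one.

Besides the forecasts, the method keeps a reference price $y[t]$ and a step size $\tau[t]$. It also records a slope $d[t]$. For a period $P$, time is divided into the *blocks* $[iP+1,(i+1)P]$, $i\ge0$. We write $D_P[t]$ for the sum of $d[k]$ over those $k\le t$ which lie in the same block as $t$.

> **Dual Subgradient Method with Pooled Forecasts (DSMP)**
>
> Set $y[1]=0$ and $\tau[1]=1$. For $t\ge1$ iterate:
>
> **1.** Reset the forecasts which are due, and pool all running forecasts, including the dummy:
> $$z[t]=\frac{\sum_j(\pi_j/\varepsilon_j)\,z_j}{\sum_j\pi_j/\varepsilon_j}.$$
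>
> **2.** Post $p[t]=(1-\tau[t])\,y[t]+\tau[t]\,z[t]$, observe $e[t]$, and compute
> $$d[t]=\langle e[t],z[t]-y[t]\rangle_+,\qquad\sigma_j[t]=1+\frac{\langle e[t],z[t]-z_j\rangle}{\varepsilon_j}.$$
>
> **3.** Set $y[t+1]=p[t]$ if $d[t]>0$, and $y[t+1]=y[t]$ otherwise. Set
> $$\tau[t+1]=\max\left\{\tau[t]\,\frac{1+d[t]}{1+\tau[t]},\ \underline\tau[t]\right\},$$
> where $\underline\tau[t]$ is the largest value $P^{-10}$ over the periods with $D_P[t]\ge P^{1/4}$, or zero if there is no such period.
>
> **4.** For every running forecast $j\ne0$, replace $z_j$ by $\Pi_Q(z_j+a_j[t]\,e[t])$, where
> $$h_j[t]=\big(\varepsilon_j\sigma_j[t]-d[t]-2\tau[t]\big)_+,\qquad a_j[t]=\frac{h_j[t]}{\|e[t]\|^2},$$
> and $a_j[t]=0$ if $e[t]=0$.
>
> **5.** Starting from $S_{\bar g+1}=\sigma_0[t]$, compute for $g=\bar g,\dots,0$
> $$S_g=\sum_{j\in F_g}\alpha_g^{(j)}\sigma_j[t]+\alpha_g^{(*)}S_{g+1}.$$
> Let $c_g[t]$ be the vector with components $\sigma_j[t]$, $j\in F_g$, and $S_{g+1}$, each projected onto $[0,q_g^{16}]$. Replace $\beta_g$ by $\Pi_{\Delta_g}(\beta_g-q_g^{-40}c_g[t])$.

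No function values are used. The choice of $z[t]$ in Step 1 guarantees

$$S_0=\sum_j\pi_j\sig_j[t]=1.\tag{6}$$

If $z[t]$ coincided with $z_j$, the score $\sigma_j[t]$ would equal one. Lemma 1 says that every forecast receives almost this much on every long interval. Like Lemma 2, it requires no stationarity.

**Lemma 1 (Pooling)** *Let $j\in F_g$, and let group $g$ be running throughout an interval $J$. Then*

$$\sum_{k\in J}\sigma_j[k]_+\ge\Big(1-\frac2q\Big)|J|-\frac{N_g}{q}.$$

Next, we turn to the step sizes. Put $\tau(J)=\sum_{k\in J}\tau[k]$.

**Lemma 2 (Step sizes)** *For all $k$ we have $p[k]\in Q$, $0<\tau[k]\le1$, and*

$$\frac1{\tau[k+1]}\le\frac1{\tau[k]}+1,\qquad\ln\tau[k+1]\ge\ln\tau[k]+\frac{d[k]}2-\tau[k].\tag{7}$$

*Every interval $J$ with $|J|\ge N_0$ satisfies*

$$\sum_{k\in J}d[k]\le3|J|^{1/4}-1+2\tau(J).\tag{8}$$

**Proof:**

If $y[k]\in Q$ and $0<\tau[k]\le1$, then $p[k]\in Q$, and $d[k]\le1$ by (4). Hence, $y[k+1]\in Q$ and $0<\tau[k+1]\le1$. The inequalities (7) follow from Step 3, because $\ln(1+d)\ge d/2$ on $[0,1]$ and $\ln(1+\tau)\le\tau$.

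Let $P$ be the period with $|J|<P\le2|J|$. Then $J$ meets at most two blocks of length $P$. In each of them, the slopes up to and including the first time with $D_P\ge P^{1/4}$ sum to at most $P^{1/4}+1$. If there is no such time, this bound covers the whole block. At later times of the block we have $\tau[k]\ge P^{-10}$. Let $J'$ consist of those later times which belong to $J$. Summing the second inequality in (7) over $J'$ and using $\tau\le1$, we get

$$\sum_{k\in J'}d[k]\le20\ln P+2\tau(J').$$

The left-hand side of (8) is thus at most $2(P^{1/4}+1+20\ln P)+2\tau(J)$. Since $P\le2|J|$ and $|J|\ge2^{192}$, we obtain (8). □

In Lemmata 3 and 4 we fix a stationary window $[s,t]$ and suppose that $\|Ax-b\|\le G$ on $X$. Then $\Psi$ is $G$-Lipschitz. Each response defines an affine minorant of $\Psi$,

$$\ell_k(u)=f(\xi[k])-\langle e[k],u\rangle=\Psi(p[k])+\langle e[k],p[k]-u\rangle,\qquad k\in[s,t].$$

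From (4) and $\Psi(y[k])\ge\ell_k(y[k])$ we get

$$|\Psi(p[k])-\Psi(y[k])|\le\tau[k],\qquad\Psi(y[k+1])\le\Psi(y[k])-\tau[k]\,d[k].\tag{9}$$

In particular, $V[k]=\Psi(y[k])+\tau[k]$ is an upper bound for $\Psi(p[k])$.

**Lemma 3 (Certificate)** *Let $0\le\varrho\le R$, and let $J\subset[s,t]$ be an interval with $|J|\ge N_0$ and $\tau(J)\le3\sqrt{|J|}$. Then some convex combination $\bar\ell$ of the functions $\ell_k$, $k\in J$, satisfies*

$$\bar\ell(u)\ge\min_{k\in J}V[k]-\Big(1+\frac7q\Big)\frac{G[s,t]\,\varrho}{\sqrt{|J|}}-\frac5{|J|^{3/4}}-\frac{6\tau(J)}{|J|}\tag{10}$$

*for all $u\in Q$ with $\|u\|\le\varrho$. Its weights are computable from the observations.*

**Lemma 4 (Quasi-monotonicity)** *For $s<k\le t$ we have*

$$V[k+1]\le V[k]-\frac{\tau[k]^2}2+\frac4{(k-s)^2}.\tag{11}$$

Lemmata 1, 3 and 4 are proved in the Appendix. Together they give the main result.

**Theorem 1 (Convergence of DSMP)** *Let Assumption 2 hold, and let $[s,t]$ be any stationary window of a run of DSMP. Put $N=t-s+1$. For every $\varrho\in[0,R]$ there is a convex combination $x$ of the responses $\xi[s],\dots,\xi[t]$, with weights computable from the observations, such that*

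$$\Psi(p[t])-f(x)+\varrho\,\|(Ax-b)_+\|\le\Big(1+\frac9q\Big)\frac{G[s,t]\,\varrho}{\sqrt N}+C\,\frac{GR}{N^{3/4}}.\tag{12}$$

*Here $C=q^{38}$. If $N\ge q^{50}$, then (12) holds with $C=120\,q^{1/4}$.*

**Proof:**

We normalize $2GR=1$. Replacing $X$ by the convex hull of $\xi[s],\dots,\xi[t]$ preserves these responses and the value $\Psi(p[t])$. We may therefore assume that $\|Ax-b\|\le G$ on $X$.

Let $x$ and $\bar\ell$ be convex combinations of the $\xi[k]$ and the $\ell_k$ with the same weights. By concavity of $f$,

$$f(x)-\varrho\,\|(Ax-b)_+\|\ge\min\{\bar\ell(u)\mid u\in Q,\ \|u\|\le\varrho\}.$$

Thus, it suffices to bound $\Psi(p[t])-\bar\ell(u)$ for these $u$. If $N<q^{50}$, we take $\bar\ell=\ell_t$. By (4), the difference is at most $1\le q^{38}GR\,N^{-3/4}$.

Now let $N\ge q^{50}$ and $M=\lfloor N/q\rfloor$, so that $M\ge N/(2q)\ge2N_0$. Put $\Psi_Q=\min_Q\Psi$. By (4), we have $0\le V[k]-\Psi_Q\le2$. For every interval $J=[k_1,k_2]\subset[s+1,t]$, summation of (11) gives

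$$V[k_2]\le\min_{k\in J}V[k]+\frac8{k_1-s},\qquad\frac{\tau(J)^2}{|J|}\le\sum_{k\in J}\tau[k]^2\le2\Big(V[k_1]-\Psi_Q+\frac8{k_1-s}\Big).\tag{13}$$

We first derive a rough bound on $J_1=[s+\lceil M/2\rceil,\,s+M]$. Here $|J_1|\ge M/2\ge N_0$, and $\tau(J_1)\le3\sqrt{|J_1|}$ by (13). Apply Lemma 3 with $\varrho=R$ at a minimizer of $\Psi$ over $Q$. Since $\bar\ell\le\Psi$, we get

$$V[s+M]-\Psi_Q\le\frac{19}{\sqrt{|J_1|}}+\frac{16}M\le\frac{27}{\sqrt M}.$$

This bound forces small step sizes on $J_2=[s+M,t]$. Indeed, (13) yields

$$\frac{\tau(J_2)^2}{|J_2|}\le\frac{56}{\sqrt M}\le80\sqrt{\frac qN}.$$

Moreover, $|J_2|\ge(1-1/q)N$. Hence, Lemma 3 applies to $J_2$, and $6\tau(J_2)/|J_2|\le56\,q^{1/4}N^{-3/4}$. Using $\Psi(p[t])\le V[t]$ and (13), we conclude that

$$\Psi(p[t])-\bar\ell(u)\le\frac{1+7/q}{\sqrt{1-1/q}}\cdot\frac{G[s,t]\,\varrho}{\sqrt N}+\frac{6+56\,q^{1/4}}{N^{3/4}}+\frac{16q}N\le\Big(1+\frac9q\Big)\frac{G[s,t]\,\varrho}{\sqrt N}+\frac{60\,q^{1/4}}{N^{3/4}}.$$

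Since $GR=1/2$, this is (12). □

We write $\delta(\varrho)$ for the right-hand side of (12).

**Corollary 1 (Primal and dual errors)** *In Theorem 1, let the data satisfy Assumption 1. If $\|p^*\|\le R$, then $\Psi(p[t])-\Psi^*\le\delta(\|p^*\|)$. If $\|p^*\|\le R/2$, then the point $x$ obtained for $\varrho=R$ satisfies*

$$|f(x)-f^*|\le\delta(R),\qquad\|(Ax-b)_+\|\le\frac{2\delta(R)}R.\tag{14}$$

**Proof:**

The first claim follows from (12) with $\varrho=\|p^*\|$ and (3). For $\varrho=R$, the same inequalities and $\Psi(p[t])\ge f^*$ give $f^*-f(x)\le\delta(R)$ and $(R-\|p^*\|)\,\|(Ax-b)_+\|\le\delta(R)$. Finally, (3) gives $f(x)-f^*\le\delta(R)$. □

For a fixed problem, which is the setting of [10], the bounds $G$ and $R$ can be found on the way. Start DSMP with arbitrary positive guesses. If $\|e[t]\|>G$, set $G=2\|e[t]\|$ and $x[t]=\xi[t]$, and restart. Otherwise, let $x[t]$ be the point from Theorem 1 for $\varrho=R$ and the window since the last restart. If it violates the second inequality in (14), double $R$ and restart. This test uses only the observations.

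**Corollary 2 (Unknown bounds)** *Let the data be fixed and satisfy Assumption 1. The sequence $(x[t],p[t])$ just described converges toward the set of primal-dual solutions. Both $|f(x[t])-f^*|$ and $\|(Ax[t]-b)_+\|$ are $O(1/\sqrt t)$, and*

$$\limsup_{t\to\infty}\sqrt t\,\big(\Psi(p[t])-\Psi^*\big)\le\Big(1+\frac9q\Big)\|p^*\|\,\max_{x\in X}\|Ax-b\|.$$

**Proof:**

There are finitely many restarts, because the observations are bounded and (14) holds once $R\ge2\|p^*\|$. After the last restart the test is always passed, so $\|(Ax[t]-b)_+\|=O(1/\sqrt t)$. By (12) and (3), both $\Psi(p[t])$ and $f(x[t])$ are within $O(1/\sqrt t)$ of $\Psi^*$. Since $X\times Q$ is compact, the sequence approaches the solution set. In particular, $Q$ contains a dual solution, i.e. $\|p^*\|\le R$. It remains to apply Corollary 1. □

The leading term in (12) cannot be improved by more than the factor $1+9/q$. We adapt the classical argument [4, 8] to nonnegative prices.

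**Theorem 2 (Lower bound)** *Let $0<\varrho\le R$ and $m\ge N+NR^2/\varrho^2$. Consider any deterministic method which posts prices in $Q$ and learns about $X$ only from the responses. There is a problem satisfying Assumption 1, $\|p^*\|\le\varrho$, and $\|Ax-b\|\le G$ on $X$, together with a choice of responses, such that*

$$\Psi(p[N])-\Psi^*\ge\frac{G\varrho}{\sqrt N}-\frac{GR}{\sqrt{m-N+1}}.$$

**Proof:**

Put $c=G\varrho/\sqrt N$, $n=m$, $f(x)=c\sum_ix^{(i)}$, $Ax=Gx$ and $b=0$. Let $v_1,\dots,v_m$ be the unit vectors. At time $k\le N$, choose an index $i_k\notin\{i_1,\dots,i_{k-1}\}$ with the lowest price. Then

$$p[k]^{(i_k)}\le\frac R{\sqrt{m-N+1}}<\frac cG.$$

Respond with $v_i$, where $i$ has the lowest price among $i_1,\dots,i_k$.

Let $X$ be the convex hull of $0,v_{i_1},\dots,v_{i_N}$ and the Slater point $\bar x=-m^{-1/2}\sum_iv_i$. For $p\in Q$, the Lagrangian at $\bar x$ is at most $GR-c\sqrt m<0$. Hence,

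$$\Psi(p)=\max_{k\le N}\big(c-Gp^{(i_k)}\big)_+\quad\text{on }Q.$$

All responses were valid, since indices chosen after time $k$ had prices at least $p[k]^{(i_k)}$ at time $k$. The function $\Psi$ is nonnegative and vanishes at $\varrho N^{-1/2}\sum_kv_{i_k}$, a point of norm $\varrho$. Thus, $\Psi^*=0$, $\|p^*\|\le\varrho$, and $\Psi(p[N])\ge c-Gp[N]^{(i_N)}$. □

By (3), the left-hand side of (12) is at least the dual error on this problem, and the subtracted term vanishes as $m\to\infty$. We leave open whether one method can replace $1+9/q$ by $1+o(1)$ uniformly over all windows.

## 3 Optimal resource allocation

We apply DSMP to the resource management model of [10], and allow the market to change without notice.

### 3.1 Resource management

Producer $i=1,\dots,I$ has a convex compact set $X_i$ of production bundles, a concave profit function $f_i$, and needs the resources $A_ix_i$ in order to produce $x_i$. The supply is $b$. This is problem (1) with

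$$X=X_1\times\dots\times X_I,\qquad f(x)=\sum_{i=1}^If_i(x_i),\qquad Ax=\sum_{i=1}^IA_ix_i.$$

Given prices $p$, each producer maximizes the revenue $w_i(x_i,p)=f_i(x_i)-\langle p,A_ix_i\rangle$. The manager observes only the aggregate excess demand. A *shock* is an arbitrary change of supply, profits, technologies, or of the set of producers.

At an equilibrium, no producer forgoes revenue, unused resources have zero value, and there is no shortage. DSMP restores all three conditions after every shock.

**Theorem 3 (Recovery of equilibrium)** *Let the manager run DSMP under Assumption 2. Suppose that the market is unchanged during the last $N$ iterations up to time $t$, and that it satisfies Assumption 1 with $\|p^*\|\le R/2$. Let the bundles $x_i$ average the producers' responses with the weights from Theorem 1 for $\varrho=R$. Then*

$$\sum_{i=1}^I\Big[\max_{x_i'\in X_i}w_i(x_i',p[t])-w_i(x_i,p[t])\Big]+\langle p[t],(b-Ax)_+\rangle\le\delta(R),\qquad\|(Ax-b)_+\|\le\frac{2\delta(R)}R.$$

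**Proof:**

The left-hand side of the first inequality equals $\Psi(p[t])-f(x)+\langle p[t],(Ax-b)_+\rangle$. Since $\|p[t]\|\le R$, it is bounded by (12). The second inequality is contained in (14). □

### 3.2 Repeated shocks

Since (12) does not depend on the position of the window, the cost of a shock does not grow with the age of the market.

**Corollary 3 (Accumulated error)** *Let Assumption 2 hold, and let $[1,T]$ split into $K$ stationary windows. Suppose that the data of each window satisfy Assumption 1 with $\|p^*\|\le R$. Denote by $\Psi_t$ the dual function in force at time $t$. Then the prices of DSMP satisfy*

$$\sum_{t=1}^T\big(\Psi_t(p[t])-\Psi_t^*\big)\le2(q^{38}+2)\,GR\sqrt{KT}.$$

**Proof:**

By Corollary 1, the error at the $N$-th iteration of a window is at most $(q^{38}+2)GR/\sqrt N$. Sum these bounds within each window and apply the Cauchy–Schwarz inequality. □

DSMA behaves differently already for one producer and one resource. Its price is an average of nonnegative multiples of $(Ax[k]-b)_+$, where $x[k]$ is the mean of all responses at times $0,\dots,k$. Let $X=[0,2]$ and $A=b=1$. Let $f(x)=-x$ before time $s$, and $f(x)=x$ from time $s$ on. At price zero, the excess demand is $-1$ before the shock and $+1$ after it. Its mean therefore stays nonpositive up to time $2s-1$. Whatever its parameters are, DSMA posts the price zero, with dual error $1$, at all times $s\le t\le2s$. In contrast, the time DSMP needs to regain a given accuracy is bounded independently of $s$.

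## Appendix

**Proof of Lemma 1:**

Fix a running group $g$ and a time $k$, and put $\hat S_g[k]=\min\{(S_g)_+,q_g^8\}$. We claim that

$$\langle\beta_g,c_g[k]\rangle\ge\Big(1-\frac1{q_g}\Big)\hat S_g[k].\tag{15}$$

Suppose first that $c_g[k]^{(i)}=q_g^{16}$ for some $i$ with $\alpha_g^{(i)}>0$. Then $\beta_g^{(i)}\ge q_g^{-8}$, and the left-hand side is at least $q_g^8\ge\hat S_g[k]$. Otherwise, no score in the support of $\alpha_g$ was cut from above, so $\langle\alpha_g,c_g[k]\rangle\ge(S_g)_+$. Since the removed mass is at most $1/q_g$, we have $\beta_g\ge(1-1/q_g)\alpha_g$. Again, (15) follows.

Put $\eta=q_g^{-40}$. By (5), we have $\|c_g[k]\|^2\le q_g^{39}$. For every vertex $v$ of $\Delta_g$, the updated vector $\beta_g'$ satisfies

$$\|\beta_g'-v\|^2\le\|\beta_g-v\|^2-2\eta\langle c_g[k],\beta_g-v\rangle+\eta^2q_g^{39}.$$

We sum this over $J$, and use $\|\beta_g-v\|^2\le2$ together with (15). For every $i\in F_g\cup\{*\}$ we obtain

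$$\sum_{k\in J}c_g[k]^{(i)}\ge\Big(1-\frac1{q_g}\Big)\sum_{k\in J}\hat S_g[k]-\frac{|J|}{2q_g}-q_g^{40}.\tag{16}$$

By (6), we have $\hat S_0[k]=1$. For $g\ge1$, we have $\hat S_g[k]=c_{g-1}[k]^{(*)}$, because $q_g^8=q_{g-1}^{16}$. Applying (16) successively to the groups $0,\dots,g$, we get for $j\in F_g$

$$\sum_{k\in J}\sigma_j[k]_+\ge\sum_{k\in J}c_g[k]^{(j)}\ge|J|-\sum_{i=0}^g\Big(\frac{3|J|}{2q_i}+q_i^{40}\Big).$$

It remains to note that

$$\sum_{i\ge0}\frac3{2q_i}\le\frac3{2(q-1)}\le\frac2q,\qquad\sum_{i=0}^gq_i^{40}\le2q_g^{40}\le\frac{N_g}q.$$

□

**Proof of Lemma 3:**

Write $L=|J|$ and $\hat G=G[s,t]$. We begin by selecting a forecast. Let $P$ be the period with $L<P\le2L$, and let $g$ be its group. Then $N_g\le P/2\le L$.

Let $k_0$ be the first multiple of $P/(2q)$ in $J$, and put $J'=\{k\in J\mid k\ge k_0\}$. Then $|J'|\ge(1-1/q)L$. Group $g$ is running on $J'$, since for $g\ge1$ we have $k_0\ge N_g/q\ge N_{g-1}$. We choose the phase which causes a reset at $k_0$. As $P>L$, there is no further reset in $J'$.

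Next, put

$$\varepsilon=\frac{\hat G\varrho\sqrt L+3L^{1/4}+4\tau(J)}{(1-4/q)L}.$$

Since $\hat G\varrho\le1/2$, $\tau(J)\le3\sqrt L$ and $L\ge2^{192}$, we have $1/P\le\varepsilon\le1$. Hence, there is a forecast $j$ with the chosen period and phase such that $\varepsilon\le\varepsilon_j\le(1+1/q)\varepsilon$.

Lemma 1 gives $\sum_{k\in J'}\sigma_j[k]_+\ge(1-4/q)L$. Together with $h_j[k]\ge\varepsilon_j\sigma_j[k]_+-d[k]-2\tau[k]$ and (8), this yields

$$\sum_{k\in J'}h_j[k]\ge\hat G\varrho\sqrt L+1.\tag{17}$$

Put $\lambda=\min_{k\in J}V[k]-\varepsilon_j$. We have $(1+1/q)/(1-4/q)\le1+7/q\le3/2$. Therefore, it suffices to find $\bar\ell$ with $\bar\ell(u)\ge\lambda$ for all $u\in Q$ with $\|u\|\le\varrho$. By (9),

$$\ell_k(z[k])=\Psi(p[k])-(1-\tau[k])\langle e[k],z[k]-y[k]\rangle\ge V[k]-2\tau[k]-d[k].$$

Let $z_j$ be the point of forecast $j$ used at time $k\in J'$. Then $\ell_k(z_j)=\ell_k(z[k])+\varepsilon_j(\sigma_j[k]-1)$. Consequently,

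$$\ell_k(z_j)\ge\lambda+h_j[k]\quad\text{whenever }h_j[k]>0.\tag{18}$$

If $e[k]=0$ at such a time, then $\ell_k$ is constant, and we take $\bar\ell=\ell_k$. Otherwise, (17) shows that $\hat G>0$ and that some $a_j[k]$, $k\in J'$, is positive. For $u\in Q$ we have $\langle e[k],z_j-u\rangle=\ell_k(u)-\ell_k(z_j)$. By (18), the updated point $z_j'$ satisfies

$$\begin{aligned}\|z_j'-u\|^2&\le\|z_j-u\|^2+2a_j[k]\langle e[k],z_j-u\rangle+a_j[k]h_j[k]\\&\le\|z_j-u\|^2+2a_j[k]\big(\ell_k(u)-\lambda\big)-h_j[k]^2/\hat G^2.\end{aligned}$$

We sum over $J'$, starting from $z_j=0$. For $\|u\|\le\varrho$, the Cauchy–Schwarz inequality and (17) give

$$2\sum_{k\in J'}a_j[k]\big(\ell_k(u)-\lambda\big)\ge\frac1{L\hat G^2}\Big(\sum_{k\in J'}h_j[k]\Big)^2-\varrho^2\ge0.$$

Hence, weights proportional to $a_j[k]$, $k\in J'$, define the required $\bar\ell$. All choices above depend only on $J$, $\varrho$ and observed quantities. □

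**Proof of Lemma 4:**

For $\tau,d\in[0,1]$ we have $\tau\frac{1+d}{1+\tau}\le\tau+\tau d-\frac{\tau^2}2$. If the first term attains the maximum in Step 3 at time $k$, then (11) follows from (9). Otherwise, there is a period $P$ with

$$D_P[k]\ge P^{1/4},\qquad\tau[k+1]=P^{-10}>\frac{\tau[k]}2.$$

We show that in this case $k-s<2P^5$. Then $\tau[k+1]\le4/(k-s)^2$, and (11) follows from (9) as well.

Assume on the contrary that $k-s\ge2P^5$. Let $k_0$ be the first time of the block of length $P$ containing $k$, and put $J=[k_0-P^5,\,k_0-1]$. The interval $H=[k_0-P^5,\,k]$ lies in $[s,t]$ and has at most $2P^5$ elements. By (7), for $i\in H$ we have $1/\tau[i]\ge P^{10}/2-2P^5\ge4P^5$. Using (7) once more, we get

$$\tau(H)\le1,\qquad\tau[i]\le2\tau[i']\quad\text{for all }i\le i'\text{ in }H.\tag{19}$$

Let $k_1$ be the last time in $[k_0,k]$ with $d[k_1]\ge1/P$. It exists, because $D_P[k]>1$. The slopes at the times $k_1,\dots,k$ sum to at most $2$. Hence, (7) and (19) show that the step size has grown exponentially:

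$$\ln\frac{\tau[k_1]}{\tau[k_0]}\ge\frac{P^{1/4}-2}2-1.\tag{20}$$

We now use the responses in $J$ to exclude such growth. Write $\Psi_0=\Psi(y[k_0])$. By (9), we have $V[i]\ge\Psi_0$ for $i\in J$. Lemma 3 with $\varrho=R$, $|J|=P^5$ and $\tau(J)\le1$ provides an affine minorant $\bar\ell$ of $\Psi$ with

$$\bar\ell(u)\ge\Psi_0-P^{-5/2}\quad\text{for all }u\in Q.\tag{21}$$

This minorant is much tighter at $y[k_0]$. By (4), both $G\|p[i]-y[i+1]\|$ and $G\|y[i+1]-y[i]\|$ are at most $\tau[i]$. Thus, $G\|p[i]-y[k_0]\|\le\tau(J)$ for $i\in J$. The functions $\Psi$ and $\ell_i$ are $G$-Lipschitz and agree at $p[i]$, so $\ell_i(y[k_0])\ge\Psi_0-2\tau(J)$. In view of (19),

$$\bar\ell(y[k_0])\ge\Psi_0-4P^5\tau[k_0].\tag{22}$$

By Steps 2 and 3, we can write $y[k_1+1]=(1-\mu)\,y[k_0]+\mu u$ with $u\in Q$ and $\mu\in[0,1]$, where

$$\mu\le\tau([k_0,k_1])\le2P\tau[k_1].$$

Combining (9), (21) and (22), we obtain

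$$\Psi_0-\frac{\tau[k_1]}P\ge\Psi(y[k_1+1])\ge\bar\ell(y[k_1+1])\ge\Psi_0-4P^5\tau[k_0]-2P^{-3/2}\tau[k_1].$$

Hence, $\tau[k_1]\le8P^6\tau[k_0]$. Since $P>2^{192}$, this contradicts (20). □
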